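# Sparse Approximation beyond Quadratic Forms, with Applications to Smooth Losses and Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A sum of squares of linear functions in $n$ variables can be replaced, up to relative error $\varepsilon$ at every point, by $O(n/\varepsilon^2)$ reweighted terms. We study the same question for sums $\sum_i\psi_i(N_i(x))$. Here the $N_i$ are all linear or all weighted oscillations over hyperedges, $\psi_i(0)=0$, and $|\psi_i'(t)|\le 2|t|$. The error is measured against $Q=\sum_iN_i^2$.

If the $\psi_i$ are positively homogeneous of degree two, then $O(n\varepsilon^{-2}\log^3(1/\varepsilon))$ terms give error $\varepsilon Q(x)$ at every $x$. In particular, every weighted undirected hypergraph has a spectral sparsifier of this size, which is linear in the number of vertices. For general $\psi_i$, the same error on the range $1\le Q\le R$ costs a further factor of order $\log\log(nR)$. We show that this factor is necessary for small constant $\varepsilon$. The upper bounds are existence results, and we do not claim a polynomial running time.

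## 1 Introduction

Many objects in machine learning are long sums of simple terms. A predictor is a sum of basic models, an empirical loss is a sum over examples, and a regularizer may be a sum over edges. Such an object is cheaper to store and to optimize when a few reweighted terms can stand in for all of them.

Jones [14] and Barron [4] showed that $k$ terms of a convex combination achieve squared error $O(1/k)$ in a Hilbert space. Zhang [23] showed that the quadratic structure is inessential, since the same rate holds for every convex loss with a bounded Hessian. These results control one number, the value of the loss.

A stronger requirement is that the short sum be accurate at every argument, with an error proportional to the size of that argument. In the quadratic case, Batson, Spielman and Srivastava [6] met this requirement with $O(n/\varepsilon^2)$ terms in $n$ variables. We ask whether Zhang's step from squares to bounded Hessians can be repeated here. The quadratic theorem does not give this directly, because the Hessian now changes with the argument and one choice of terms must serve everywhere.

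We show that the step can be made, with the error measured against the quadratic bound on the sum. For fixed $\varepsilon$, homogeneous losses need $O(n)$ terms. Arbitrary smooth losses need $O(n\log\log(nR))$ terms when the quadratic bound ranges over $[1,R]$, and this order is optimal for small constant $\varepsilon$.

The closest earlier result for smooth losses is due to Jambulapati, Lee, Liu and Sidford [12]. Their size bound has a factor logarithmic in $R$ and further factors logarithmic in $n$. Their error is relative to the sum itself, which is stronger than ours for losses with flat tails and equivalent for well-conditioned convex losses. Linear size was recently obtained for sums of absolute values [19] and for abelian Cayley graphs [5].

Our method also covers the energy of a hypergraph, which is a sum of squared oscillations. Its sparsification was introduced in [21] and brought to nearly linear size in [15]. For hyperedges of size at most $r$, the bound $O(\varepsilon^{-2}n\log n\log r)$ was proved in [13, 17]. Liu and Zhang [18] removed the factor $\log r$ and left open whether $O(n/\varepsilon^2)$ is possible. We obtain $O(n\varepsilon^{-2}\log^3(1/\varepsilon))$ for all hyperedge sizes. This settles the dependence on $n$, but falls short of $O(n/\varepsilon^2)$ by the factor $\log^3(1/\varepsilon)$.

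The proof shows that any obstruction to removing terms has a short description, while there would have to be too many obstructions for that. Greedy approximation supplies the description. We borrow the following tools:

- the orthogonal greedy algorithm [8];
- random rescaling and hashing from streaming algorithms [1, 7];
- random landmarks in metric spaces [22];
- chaining with code lengths [3];
- partial coloring by linear programs and shattering [9, 10], iterated as in [19].

Section 2 states the problem and the algorithm. Section 3 proves the upper and lower bounds. Section 4 works out examples, and Section 5 concludes.

## 2 General Algorithm

We are given features $N_1,\dots,N_m$ on $\mathbb R^n$. Either they are all linear functionals, or they are all of the form
$$N_i(x)=\ell_i^{-1}\max_{u,v\in e_i}(x_u-x_v),\qquad e_i\subseteq\{1,\dots,n\},\quad |e_i|\ge2,\quad \ell_i>0. \tag{1}$$
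We are also given locally Lipschitz functions $\psi_i:\mathbb R\to\mathbb R$ with
$$\psi_i(0)=0,\qquad |\psi_i'(t)|\le2|t|\quad\text{almost everywhere}. \tag{2}$$
They need not be convex. A function whose second derivative is bounded by $2$ in absolute value satisfies (2) after its tangent at $0$ is subtracted.

For weights $w\ge0$, put
$$F_w(x)=\sum_iw_i\psi_i(N_i(x)),\qquad Q_w(x)=\sum_iw_iN_i(x)^2.$$
We write $F$ and $Q$ when all weights equal one. The aim is to find a sparse $w$ with $|F_w-F|\le\varepsilon Q$ on a set $X$. There are two cases.

- **(H)** Each $\psi_i$ is homogeneous, meaning $\psi_i(\lambda t)=\lambda^2\psi_i(t)$ for $\lambda>0$. We set $X=\mathbb R^n$ and $D=n$.
- **(G)** The $\psi_i$ are general and $R\ge1$. We set $X=\{x:1\le Q(x)\le R\}$ and $D=n\ln\ln(16nR)$.

We also fix a subspace $U\subseteq\mathbb R^m$ of dimension at most $3n$. It describes linear statistics of the weights that are to be kept exactly. For $0<\varepsilon\le1/2$ and absolute constants $C_1,C_2$ chosen below, let
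$$\varepsilon_k=C_1\sqrt{D/k}\,\ln^{3/2}(k/D),\qquad k_*=C_2D\varepsilon^{-2}\ln^3(1/\varepsilon).$$

**Algorithm 2.1 (Greedy elimination)**

> Start with $w=(1,\dots,1)$.
>
> While the number $k$ of nonzero weights exceeds $k_*$, do the following.
>
> 1. Among the vectors $w'$ with $0\le w'\le2w$, $\;w'-w\perp U$, and
> $$|F_{w'}-F_w|\le\varepsilon_kQ_w,\qquad |Q_{w'}-Q_w|\le\varepsilon_kQ_w\qquad\text{on }X, \tag{$*$}$$
> choose one with the fewest nonzero entries.
> 2. Replace $w$ by $w'$.

We assume that each step is solved exactly, and we do not study its computational cost.

## 3 Approximation bound

All implied constants are absolute. A measure $p$ on $\mathbb R^n$ is *admissible* for $N_1,\dots,N_m$ if it is nonnegative, finitely supported, and satisfies $\int N_i^2\,dp\le1$ for every $i$. Its total mass is unrestricted. Such measures will arise as dual solutions for $(*)$.

Given $p$ and a finite set $\mathcal R$ of integers, the *sample* $\Pi$ is the Poisson process on $\operatorname{supp}(p)\times\mathcal R$ with intensity $4^{-r}p(x)$ at $(x,r)$. Coinciding points are treated as distinct. For a point $\omega=(x,r)$ and a function $\phi$ that is positively homogeneous of degree one, write $\phi(\omega)=2^r\phi(x)$. Summing a geometric series in $r$ gives the following fact.

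**Proposition 3.1** *For $\lambda>0$, the expected number of points with $|\phi(\omega)|>\lambda$ is at most $\frac43\lambda^{-2}\int\phi^2dp$.*

Let $\eta=2^{-q}$ with $q\ge2$. Each point carries a *tag* in $\{1,\dots,T\}$, determined by $r$, and an independent infinite string of random bits. Its *color* consists of its tag and its first $8q$ bits. Given $\Pi$, two distinct points have the same color with probability at most $\eta^8$.

A *$\delta$-list* of $\phi$ is a multiset
$$\{(\text{color of }\omega,\ z_\omega):\ z_\omega\ne0\},\qquad\text{where }|z_\omega-\phi(\omega)|\le\delta\text{ for all }\omega\in\Pi.$$
A list records colors and does not name the points. This is where the factor $\log n$ is saved.

A *code* consists of a prefix-free set of binary messages and a decoder. Both may depend on the features and on parameters such as $\eta$ and $T$, but not on $p$ or $\mathcal R$. The encoder sees the sample and may use further randomness.

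**Lemma 3.1** *Let $b_1,\dots,b_M$ be linear functionals whose span has dimension at most $d$, where $d\ge1$. Let $\gamma\le\eta$ be a power of two. There is a code such that, for every $p$ admissible for the $b_i$, the expected message length is*
$$O\Big(d\,\eta^{-2}\ln\frac{T(M+d)}{d\gamma}\Big),$$
*and the expected number of $i$ for which the decoder fails to output a $4\eta$-list of $b_i$ is $O(\gamma M)$.*

*Proof.* **Greedy expansion.** Factor out the common kernel of the $b_i$. By the Kiefer–Wolfowitz theorem [16], there is a probability vector $\mu$ with $b_i(x)^2\le d\sum_l\mu_lb_l(x)^2$ for all $i$ and $x$. Define $\|x\|^2=\sum_l(\mu_l+1/M)b_l(x)^2$, and use this inner product to identify functionals with vectors. Then
$$\|b_i\|^2\le d,\qquad \frac1M\sum_ib_i(x)^2\le\|x\|^2,\qquad\int\|x\|^2dp\le2. \tag{3}$$

For each $x$ we build increasing subspaces $E_r$, $r\in\mathbb Z$. Let $x^r$ denote the orthogonal projection of $x$ on $E_r$. Put $E_r=\{0\}$ as long as $2^{-r}\ge\max_i|b_i(x)|$. To pass from $E_{r-1}$ to $E_r$, repeatedly adjoin a vector $b_i$ whose value on the current residual exceeds $2^{-r}$ in absolute value. Project again after each addition, and stop when no such vector remains. Thus $|b_i(x-x^r)|\le2^{-r}$ for all $i$.

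Each addition increases the squared norm of the projection by at least $4^{-r}/d$. The increments $x^r-x^{r-1}$ are orthogonal, so
$$\sum_r\|x^r-x^{r-1}\|^2\le\|x\|^2,\qquad\sum_r4^{-r}\dim E_r\le\tfrac43d\|x\|^2. \tag{4}$$

For $\omega=(x,r)$ and $j\ge0$, put
$$z_j(\omega)=2^rx^{r+q-j},\qquad \Delta_j(\omega)=z_j(\omega)-z_{j+1}(\omega).$$
Then $|b_i(z_0(\omega))-b_i(\omega)|\le\eta$. By (3) and (4),
$$\mathbb E\sum_\omega\|\Delta_j(\omega)\|^2\le2,\qquad\mathbb E\sum_{\omega=(x,r)}\dim E_{r+q-j}\le u_j:=3d\,4^{q-j}. \tag{5}$$

**The message.** Let $\tau_j=\gamma4^{-j}$. The *$j$-color* of a point consists of its tag and its first $17\log_2(1/\tau_j)$ bits. It determines the color and all the earlier $j'$-colors. Give the points independent uniform cube roots of unity $\zeta_\omega$. For each $j$-color $c$, put
$$W_{j,c}=\sum_{\omega\text{ of }j\text{-color }c}\zeta_\omega\Delta_j(\omega).$$
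The array $W_j=(W_{j,c})_c$ satisfies $\mathbb E\|W_j\|^2\le2$.

Let $A_j$ be the set of pairs $(c,i)$ such that $b_i$ is one of the selected generators of $E_{r+q-j}$ for some point $(x,r)$ of $j$-color $c$. Then $W_j$ lies in a complex subspace that is determined by $A_j$ and has dimension at most $|A_j|$.

For $j=0,1,\dots$, send $|A_j|$ in unary, and stop when it is zero. Otherwise send the set $A_j$. Then send the point $\widetilde W_j$ nearest to $W_j$ in a fixed $\tau_j^2$-net of the ball of radius $\tau_j^{-1/2}$ in that subspace.

The net point costs $O(|A_j|\ln(1/\tau_j))$ bits. The set $A_j$ is a subset of a set of size $B=TM\tau_j^{-17}$, and
$$\ln\binom Ba\le a\ln(eB/a)\le u_j+a\ln(1+B/u_j).$$
By (5), the expected cost of stage $j$ is $O\big(u_j\big(j+\ln\frac{T(M+d)}{d\gamma}\big)\big)$, apart from the one final stop bit. Summing over $j$ gives the stated length.

**Three likely events.** Choose $b$ uniformly from $b_1,\dots,b_M$. Put $s_j(\omega)=b(z_j(\omega))$ and
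$$S_j=\{\omega:\max(|s_j(\omega)|,|s_{j+1}(\omega)|)>\tau_j^3\}.$$
We claim that each of the following fails with probability $O(\tau_j)$.

- (a) The points of $S_j$ have distinct $j$-colors.
- (b) For every $j$-color, the sum of $\zeta_\omega b(\Delta_j(\omega))$ over the points of that $j$-color outside $S_j$ has modulus at most $\tau_j/8$.
- (c) For every $j$-color $c$, $\;|b(\widetilde W_{j,c}-W_{j,c})|\le\tau_j/8$.

Write $\tau=\tau_j$ and $\tau^3=2^{-l}$, so that $l\ge q$. Suppose that $|s_{j'}(\omega)|>\tau^3$, where $j'\in\{j,j+1\}$ and $\omega=(x,r)$. Since $2^r|b(x-x^{r+l+2})|\le\tau^3/4$, we have
$$|b(\omega)|>\tau^3/4\qquad\text{or}\qquad 2^r|b(x^{r+l+2}-x^{r+q-j'})|>\tau^3/2.$$
The first alternative holds for $O(\tau^{-6})$ points in expectation, by Proposition 3.1. The vector in the second is a sum of at most $l+j+3$ consecutive orthogonal increments. By Chebyshev's inequality, (3) and (4), the second alternative holds for $O((l+j)\tau^{-6})$ points in expectation. Hence $\mathbb E|S_j|=O(\tau^{-7})$.

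Except with probability $O(\tau)$, we therefore have $|S_j|\le\tau^{-8}$. In that case a collision in $S_j$ has probability at most $\tau^{-16}\tau^{17}$. This proves the claim for (a).

By (3) and (5), $\sum_\omega b(\Delta_j(\omega))^2\le1/\tau$ except with probability $2\tau$. Condition on such $\Pi$ and $b$. Every summand in (b) has modulus at most $2\tau^3$. Since $\mathbb E\zeta_\omega=\mathbb E\zeta_\omega^2=0$, the fourth absolute moments of the sums in (b) add up to at most
$$4\tau^6\cdot\tau^{-1}+2\tau^{-2}\cdot\tau^{17}=O(\tau^5).$$
Markov's inequality proves the claim for (b).

Finally, $\|W_j\|^2\le1/\tau$ except with probability $2\tau$. In that case (3) gives $\mathbb E_b\sum_c|b(\widetilde W_{j,c}-W_{j,c})|^2\le\tau^4$. This proves the claim for (c). So (a)–(c) hold at all transmitted stages, except with probability $O(\gamma)$.

**The decoder.** Let $\lambda_j=\eta4^{-j}\ge\tau_j$. Start with $Y_j=0$ at the stage where the message stops, and work downward. For each $j$-color $c$, compute
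$$b(\widetilde W_{j,c})+\sum_{c'\text{ extending }c}Y_{j+1}(c'). \tag{6}$$
Let $Y_j(c)$ be this number if its modulus exceeds $2\lambda_j$, and zero otherwise.

Assume (a)–(c). We show by downward induction that the nonzero entries of $Y_j$ correspond one to one, through $j$-colors, to a set $L_j$ of points with two properties.

- If $\omega\in L_j$, then $|s_j(\omega)|>\lambda_j$, and its entry is within $\lambda_j$ of $\zeta_\omega s_j(\omega)$.
- If $\omega\notin L_j$, then $|s_j(\omega)|\le3\lambda_j$.

At the stopping stage $s_j=0$, and we take $L_j=\emptyset$. For the inductive step, note that $L_{j+1}\subseteq S_j$, because $\lambda_{j+1}\ge\tau_j^3$.

If no point of $S_j$ has $j$-color $c$, then (6) has modulus at most $\lambda_j/4$. Otherwise exactly one point $\omega\in S_j$ has it. The sum over $c'$ is then within $3\lambda_{j+1}$ of $\zeta_\omega s_{j+1}(\omega)$. So (6) is within $3\lambda_j/4+\lambda_j/4$ of $\zeta_\omega s_j(\omega)$. Thresholding at $2\lambda_j$ gives both properties.

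The map $Y\mapsto\operatorname{Re}(Y^3)/|Y|^2$, extended by zero at the origin, is 3-Lipschitz. It sends $\zeta_\omega s$ to $s$ for real $s$. Applying it to the nonzero entries of $Y_0$ gives a $4\eta$-list of $b$. □

A large hyperedge depends on many linear functionals, and Lemma 3.1 may fail for some of them. The next lemma overcomes this by using the metric of the hypergraph.

**Lemma 3.2** *Let $N_1,\dots,N_m$ be features of either kind, with $m\ge n$. There is a code such that, for every admissible $p$, the expected message length is $O\big(n\eta^{-2}\ln\frac{Tm}{n\eta}\big)$, and the expected number of $i$ for which the decoder fails to output a $C_0\eta$-list of $N_i$ is $O(\eta^4m)$. Here $C_0$ is an absolute constant.*

*Proof.* For linear features, apply Lemma 3.1 with $\gamma=\eta^4$.

Now assume (1). Join every two vertices of $e_i$ by an edge of length $\ell_i$, and let dist be the shortest-path distance, which may be infinite. Minkowski's inequality gives
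$$\|x_u-x_v\|_{L^2(p)}\le\operatorname{dist}(u,v). \tag{7}$$
The message has three parts.

**Part 1: from vertices to nets.** Let $V_t$ contain all vertices when $4^t<\min_i\ell_i$. For larger integers $t$, let $V_t$ be a maximal subset of $V_{t-1}$ with pairwise distances greater than $4^t$. If $u\in V_{t-1}\setminus V_t$, put $t(u)=t$ and choose a parent $\pi(u)\in V_t$ within distance $4^t$.

Let $a_t(u)$ be the first of $u,\pi(u),\pi^2(u),\dots$ that lies in $V_t$. The function $t(\cdot)$ increases strictly along this chain, so $\operatorname{dist}(u,a_t(u))\le\frac43\,4^t$. Put $\phi_{u,t}(x)=4^{-t}(x_u-x_{a_t(u)})$. For $t=t(u)+j$ with $j\ge0$,
$$\phi_{u,t}=\phi_{\pi(u),t}+4^{-j}\phi_{u,t(u)}.$$

Call $\omega$ *active* at $(u,j)$ if $|\phi_{u,t(u)}(\omega)|>2^j\eta$. Define $\tilde\phi_{u,t}=0$ for $u\in V_t$. For $t=t(u)+j$, let $\tilde\phi_{u,t}(\omega)$ be the multiple of $\eta$ nearest to $\phi_{u,t}(\omega)$ if $\omega$ is active, and $\tilde\phi_{\pi(u),t}(\omega)$ otherwise. An inactive step contributes an error of at most $2^{-j}\eta$, and the values of $j$ along a chain are distinct. Hence $|\tilde\phi_{u,t}-\phi_{u,t}|\le3\eta$ at every point.

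For each $u$ that has a parent and for $j=0,1,\dots$, send the number of active points in unary, and stop when it is zero. For each active point, send its color and the two integers $\tilde\phi_{\pi(u),t}(\omega)/\eta$ and $\tilde\phi_{u,t}(\omega)/\eta$. The decoder obtains the list for $(u,t)$ from the list for $(\pi(u),t)$ by replacing the old entries with the new ones. It therefore knows a $3\eta$-list of every $\phi_{u,t}$, with no possibility of failure.

An integer $z$ costs $O(\ln(2+|z|))$ bits. So the rounded value of a function $\phi$ at an active point costs
$$O\big(\ln(1/\eta)+j+\ln^+(2^{-j}|\phi(\omega)|)\big).$$
By (7) and Proposition 3.1, the expected number of active points is $O(4^{-j}\eta^{-2})$. Integrating the same tail bound gives $\mathbb E\sum_\omega\ln^+(2^{-j}|\phi(\omega)|)=O(4^{-j})$. Thus Part 1 has expected length $O(n\eta^{-2}\ln(T/\eta))$.

**Part 2: from nets to landmarks.** Given an order on the vertices, let $\rho_i$ be the position of the first vertex of $e_i$. For a random order, $\mathbb E\rho_i=(n+1)/(|e_i|+1)\le n/|e_i|$. Fix an order with $\sum_i|e_i|\rho_i\le nm$.

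Call $(v,t)$ *crowded* if $v\in V_t$ and another vertex of $V_t$ lies within distance $4^{t+1}$ of $v$. Suppose that such a $v$ belongs to $V_{t+2}$. Then that neighbor does not belong to $V_{t+2}$, and it is not this close to any other vertex of $V_{t+2}$. Hence at most $2|V_t\setminus V_{t+2}|$ vertices are crowded at level $t$. There are therefore at most $4n$ crowded pairs in all.

For a crowded pair, let the landmark $g_t(v)$ be the first vertex in the order that lies within distance $4^{t+1}$ of $v$. Send an $\eta$-list of $4^{-t}(x_v-x_{g_t(v)})$, by giving the color and rounded value of every point where its absolute value exceeds $\eta$. As in Part 1, the total expected length is $O(n\eta^{-2}\ln(T/\eta))$.

**Part 3: between landmarks.** Give up on the hyperedges with $|e_i|\rho_i>n\eta^{-4}$. There are at most $\eta^4m$ of them. Put each remaining hyperedge in the class $s\ge0$ for which $2^{-s-1}<\rho_i/n\le2^{-s}$. Then $|e_i|\le2^{s+1}\eta^{-4}$.

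For such a hyperedge, choose $t$ with $4^{t-1}<\ell_i\le4^t$. Suppose that $u,u'\in e_i$ have different net points $a=a_t(u)$ and $a'=a_t(u')$. Then $\operatorname{dist}(a,a')\le\frac{11}3\,4^t$, so both are crowded at level $t$. Let $g,g'$ be their landmarks.

All of $e_i$ lies within distance $4^{t+1}$ of both $a$ and $a'$. Therefore $g$ and $g'$ are among the first $n_s=\lfloor n2^{-s}\rfloor$ vertices. Also $\operatorname{dist}(g,g')\le48\ell_i$.

Collect the functionals $(x_g-x_{g'})/(48\ell_i)$ arising from class $s$, with repetitions. There are at most $m4^{s+1}\eta^{-8}$ of them, and $p$ is admissible for them by (7). Apply Lemma 3.1 with $d=n_s$ and $\gamma=8^{-s}\eta^{12}$. The expected number of failures is $O(2^{-s}\eta^4m)$, and the expected length is
$$O\Big(n2^{-s}\eta^{-2}\Big(s+\ln\frac{Tm}{n\eta}\Big)\Big).$$
Summing over $s$ keeps both within the claimed bounds.

**The decoder.** Consider a retained hyperedge $e_i$ with no failure in Part 3. For $u,u'\in e_i$, follow the route $u,a,g,g',a',u'$, or the route $u,a,u'$ when $a=a'$. This writes $(x_u-x_{u'})/\ell_i$ as a sum of at most five functions. Each has $L^2(p)$ norm at most $48$, and a $192\eta$-list of each is known.

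Delete the entries of absolute value at most $193\eta$. What remains are $\delta$-lists with $\delta=400\eta$. Every remaining entry belongs to a point where the function exceeds $\eta$ in absolute value.

Fix a color $c$, and pool the entries of color $c$ from these lists. For a partition of the pool into groups, define its cost as
$$\sum_{\text{groups}}\big(|\text{sum of the values in the group}|-6\delta\big)_+ .$$
Let $J(u,u',c)$ be the least cost of a partition, and let $J(c)=\max_{u,u'\in e_i}J(u,u',c)$. The decoder outputs the pairs $(c,J(c))$ with $J(c)\ne0$.

One possible partition groups the entries by the point they came from. Consequently
$$J(c)\le\sum_{\omega\text{ of color }c}(N_i(\omega)-\delta)_+ . \tag{8}$$
This bound is deterministic, so no union bound over the pairs $u,u'$ is needed.

Call $\omega$ *large* if $N_i(\omega)>\delta$. For a large $\omega=(x,r)$, fix a pair $u,u'$ attaining the maximum in (1), chosen as a function of $x$. Call another point a *rival* of $\omega$ if it is large, or if one of the at most five functions of this pair exceeds $\eta$ in absolute value there.

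The expected number of ordered pairs of distinct Poisson points in a set is its product intensity. By Proposition 3.1, there are thus $O(\eta^{-4})$ pairs of a large point and a rival in expectation. So, except with probability $O(\eta^4)$, no large point shares its color with a rival.

Assume this event. By (8), $J(c)=0$ if no large point has color $c$, and $J(c)\le N_i(\omega)$ if the large point $\omega$ has it. In the second case, the pool for the maximizing pair contains only entries of $\omega$. There are at most five of them, and their sum is at least $N_i(\omega)-5\delta$. Every partition then costs at least $N_i(\omega)-35\delta$. Hence the output is a $35\delta$-list of $N_i$. □

Short descriptions imply that admissible measures cannot correlate well with random signs.

**Lemma 3.3** *Let $N_1,\dots,N_m$ be features of either kind, with $m\ge n$, and assume (2). Let $X\subseteq\mathbb R^n$, and suppose that one of the following holds.*

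1. *The $\psi_i$ are homogeneous and $T=1$.*
2. *The values $|N_i(x)|$ with $x\in X$ and $\psi_i(N_i(x))\ne0$ meet at most $T$ of the intervals $(2^{-r-1},2^{-r+1})$, $r\in\mathbb Z$.*

*For each $\sigma\in\{\pm1\}^m$, let $p_\sigma$ be an admissible measure on $X$. Then, for uniform $\sigma$ and every integer $q_*$ at least an absolute constant $q_0$,*
$$\mathbb E\sum_i\sigma_i\int\psi_i(N_i)\,dp_\sigma\le O\Big(2^{-q_*}m+q_*\sqrt{nm\,\big(q_*+\ln(Tm/n)\big)}\Big).$$

*Proof.* Let $\chi(t)=(1-|\log_2|t||)_+$ and $\chi(0)=0$. Then $\sum_r\chi(2^rt)=1$ for $t\ne0$. Put
$$f_{i,r}(t)=4^r\psi_i(2^{-r}t)\chi(t).$$
These functions are $O(1)$-Lipschitz, are bounded by $4$, and vanish on $[-1/2,1/2]$.

Given $\sigma$, draw the sample for $p_\sigma$. Take for $\mathcal R$ the set of $r$ with $f_{i,r}(2^rN_i(x))\ne0$ for some $i$ and some $x\in\operatorname{supp}p_\sigma$. In case 2, use a fixed assignment of tags that identifies $r$. In case 1, $f_{i,r}$ does not depend on $r$. In both cases the color of a point determines $f_{i,r}$. Define
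$$G_i=\sum_{\omega=(x,r)\in\Pi}f_{i,r}(N_i(\omega)),\qquad\text{so that}\qquad\mathbb E[G_i\mid\sigma]=\int\psi_i(N_i)\,dp_\sigma .$$
Let $Z_i$ count the points with $|N_i(\omega)|>1/4$. Given $\sigma$, it is Poisson with mean $O(1)$, and $|G_i|\le4Z_i$.

Choose $q_0\ge2$ with $C_02^{-q_0}\le1/4$. For $q\ge q_0$, apply Lemma 3.2 with $\eta=2^{-q}$. Let $G_i^q$ be the sum of $f_{i,r}$ over the decoded list, clipped to $[-1/\eta,1/\eta]$.

When decoding succeeds, $|G_i^q-G_i|\le O(\eta Z_i)+\eta G_i^2$, where the last term accounts for clipping. When it fails, the error is at most $1/\eta+|G_i|$. For a uniformly chosen $i$, failure has probability $O(\eta^4)$. Since $Z_i$ has a bounded fourth moment, the Cauchy–Schwarz inequality gives
$$\mathbb E\|G^q-G\|_2^2=O(4^{-q}m). \tag{9}$$
This also holds for $G^{q_0-1}:=0$.

The increment $H=G^q-G^{q-1}$ is a fixed function $H(z)$ of the concatenation $z$ of at most two messages. Write $|z|$ for its length. Kraft's inequality and $\cosh t\le e^{t^2/2}$ give, for every $\alpha>0$,
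$$\mathbb E_\sigma\sum_z2^{-|z|}\exp\big(\alpha\langle\sigma,H(z)\rangle-\alpha^2\|H(z)\|_2^2/2\big)\le1 .$$
Keep only the term of the actual message, apply Jensen's inequality, and optimize $\alpha$. With (9) and Lemma 3.2, this yields
$$\mathbb E\langle\sigma,H\rangle\le\sqrt{2\,\mathbb E\|H\|_2^2\;\mathbb E|z|}=O\Big(\sqrt{nm\,\big(q+\ln(Tm/n)\big)}\Big).$$
Sum over $q_0\le q\le q_*$. By (9), the remainder $\mathbb E\langle\sigma,G-G^{q_*}\rangle$ is $O(2^{-q_*}m)$. □

We can now bound the progress of one step of the algorithm.

**Lemma 3.4** *There are absolute constants $C_1$ and $C_3$ with the following property. If $w$ has $k\ge C_3D$ nonzero entries and $Q/2\le Q_w\le2Q$ on $X$, then one step of Algorithm 2.1 removes at least $k/200$ of them.*

*Proof.* Discard the zero weights. Replace $N_i$ by $\sqrt{w_i}N_i$ and $\psi_i(t)$ by $w_i\psi_i(t/\sqrt{w_i})$, and rescale the coordinates of $U$ accordingly. This preserves the kind of the features, condition (2), and homogeneity. We seek $w_i'=w_i(1+y_i)$ with $y\in[-1,1]^k$ and $y\perp U$. Put $\theta=\varepsilon_k/2$.

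In case (G), also replace $\psi_i(t)$ by $\psi_i(t)-\psi_i(\bar t)$, where $\bar t$ is $t$ clipped to $[-1/k,1/k]$. This changes $\sum_iy_i\psi_i(N_i(x))$ by at most $1/k$, which is at most $\theta Q_w(x)$ on $X$. The new functions vanish on $[-1/k,1/k]$, and $|N_i|\le\sqrt{2R}$ on $X$. So Lemma 3.3 applies with $T=O(\ln(kR))$.

In both cases, take the least $q_*$ with $4^{q_*}\ge k/D$. For every subfamily of at least $k/4$ features, the bound of Lemma 3.3 is then at most
$$\Gamma=O\big(\sqrt{Dk}\,\ln^{3/2}(k/D)\big).$$
The same bound holds with $t^2$ in place of the $\psi_i$.

By compactness of the cube, it suffices to treat a finite subset $X'$ of $X$. Let $K$ be the symmetric polytope of those $y\in[-1,1]^k\cap U^\perp$ for which
$$\Big|\sum_iy_i\psi_i(N_i(x))\Big|\le\theta Q_w(x),\qquad\Big|\sum_iy_iN_i(x)^2\Big|\le\theta Q_w(x)\qquad(x\in X').$$
If some $y\in K$ has more than $k/100$ coordinates equal to $\pm1$, then $y$ or $-y$ proves the lemma. Suppose that there is no such $y$.

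For each $\sigma\in\{\pm1\}^k$, maximize $\langle\sigma,y\rangle$ over $K$. The optimum is at most $k$. Linear programming duality gives signed measures $p,p'$ on $X'$, a vector $\xi\in U$, and a vector $z$ with
$$\sigma_i=\int\psi_i(N_i)\,dp+\int N_i^2\,dp'+\xi_i+z_i,\qquad\theta\int Q_w\,d(|p|+|p'|)\le k. \tag{10}$$
By complementary slackness, $z$ has at most $k/100$ nonzero coordinates.

Call $i$ *exceptional* if $z_i\ne0$ or $\int N_i^2\,d(|p|+|p'|)>100/\theta$. At most $k/50$ indices are exceptional, so there are at most $2^{0.15k}$ possible exceptional sets. One of these sets occurs for at least $2^{0.85k}$ sign vectors. Those vectors give at least $2^{0.83k}$ patterns on its complement.

We have $\sum_{j\le k/4}\binom kj\le2^{0.82k}$. By the Sauer–Shelah lemma [20], the complement therefore contains a set $I$ with $|I|>k/4$ on which every sign pattern occurs.

Take a uniform pattern on $I$, together with its representation (10). After multiplication by $\theta/100$, the positive and negative parts of $p$ and $p'$ are admissible for the features in $I$. Also $|\xi_i|\le1+100/\theta$ on $I$. The projection of a uniform sign vector on a subspace of dimension at most $3n$ has expected norm at most $\sqrt{3n}$. Multiply the identity in (10) by $\sigma_i$, sum over $I$, and take expectations:
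$$\frac k4\le\frac{400}\theta\,\Gamma+\Big(1+\frac{100}\theta\Big)\sqrt{3nk}.$$
For large $C_3$ we have $\sqrt{3nk}\le k/8$. The inequality is then false for large $C_1$, which is a contradiction. □

Iterating Lemma 3.4 gives our main result.

**Theorem 3.1** *Let the features be all linear or all of the form (1), and assume (2). Let $X$ and $D$ be as in case (H) or (G), let $\dim U\le3n$, and let $0<\varepsilon\le1/2$. For suitable absolute constants $C_1,C_2$, Algorithm 2.1 returns weights $w\ge0$ with at most*
$$C_2\,D\,\varepsilon^{-2}\ln^3(1/\varepsilon)$$
*nonzero entries, such that $w-(1,\dots,1)\perp U$ and*
$$|F_w(x)-F(x)|\le\varepsilon Q(x),\qquad|Q_w(x)-Q(x)|\le\varepsilon Q(x)\qquad\text{for all }x\in X.$$

*Proof.* Take $C_2$ large enough that $k_*\ge\max(C_3,e^6)D$. For $k\ge e^6D$, the quantity $\varepsilon_kk^{1/4}$ is decreasing. Consider any sequence of sizes above $k_*$ that shrinks by a factor of at least $200/199$ at each step. Along it, the sum of the $\varepsilon_k$ is $O(\varepsilon_{k_*})$. This is at most $\varepsilon/4$ for large $C_2$.

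By $(*)$ and induction, every iterate satisfies $(1-\varepsilon/4)Q\le Q_w\le e^{\varepsilon/4}Q$ on $X$. So Lemma 3.4 applies at every step, and the algorithm terminates. The changes in $F_w$ add up to at most $(\varepsilon/4)\cdot2Q$. □

The double logarithm in case (G) comes from the tags, which name one of $O(\ln(kR))$ scales. It cannot be avoided, even for strongly convex functions and $R=1$.

**Theorem 3.2** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for all sufficiently large $n$ and all $R\ge1$. There are linear features on $\mathbb R^n$, and functions $\psi_i$ with $\psi_i(0)=\psi_i'(0)=0$ and $\frac12\le\psi_i''\le\frac32$, for which every $w$ with $|F_w-F|\le\varepsilon_0Q$ on $\{1\le Q\le R\}$ has at least $c\,n\ln\ln(16nR)$ nonzero entries.*

*Proof.* If $R\ge n$, let $S=1+\lfloor\log_{16}R\rfloor$. Otherwise let $S=1+\lfloor\log_{16}\sqrt n\rfloor$. Put $L=\lfloor\log_2S\rfloor$, which has order $\ln\ln(16nR)$. List the subsets of $\{1,\dots,L\}$ as $P_s$, for $0\le s<2^L$.

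If $R\ge n$, put $t_s=4^s/\sqrt L$ and $k_s=1$. Otherwise put $t_s=4^{-s}/\sqrt L$ and $k_s=16^s$. In either case, $k_s\le\sqrt n$ and $1\le Lk_st_s^2\le R$.

Fix a smooth function $\beta$ supported in $(1/2,2)$ with $\beta(1)=1$, and define
$$\psi_l(t)=t^2\Big(\tfrac12+\kappa\sum_{s:\,l\in P_s}\beta(t/t_s)\Big).$$
The bumps have disjoint supports. So $\frac12\le\psi_l''\le\frac32$ for a small absolute constant $\kappa>0$. Use the $nL$ terms $\psi_l(x_j)$.

Suppose that $w$ has fewer than $nL/4$ nonzero entries. Then for at least $n/2$ coordinates $j$, the set $\{l:w_{jl}=0\}$ has size at least $L/2$. Consider
$$h_j(s)=t_s^{-2}\sum_l(w_{jl}-1)\psi_l(t_s)=\tfrac12\sum_l(w_{jl}-1)+\kappa\sum_{l\in P_s}(w_{jl}-1).$$
Its values at that set and at the empty set differ by at least $\kappa L/2$. Hence $|h_j(s)|\ge\kappa L/4$ for some $s$.

Some $k_s$ coordinates share the same such $s$ and the same sign of $h_j(s)$. This is immediate when $R\ge n$, and otherwise follows from $n/(4S)\ge\sqrt n$. Let $x$ equal $t_s$ on these coordinates and zero elsewhere. Then $1\le Q(x)\le R$ and $|F_w(x)-F(x)|\ge(\kappa/4)Q(x)$. Take $\varepsilon_0=\kappa/8$. □

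## 4 Examples

### 4.1 Regression

Consider an empirical loss $f(\beta)=\sum_iL_i(a_i^T\beta)$ on $\mathbb R^n$, where each $L_i$ is twice differentiable, $|L_i''|\le M_i$, and $M_i>0$. Fix a reference point $\beta_0$, a scale $s>0$, and $R\ge1$. Let
$$P(\beta)=\tfrac12\sum_iM_i\big(a_i^T(\beta-\beta_0)\big)^2 .$$
Take $x=\beta-\beta_0$ and $N_i(x)=\sqrt{M_i/(2s)}\,a_i^Tx$. Let $\psi_i(N_i(x))$ be the remainder of the $i$th term after its first-order expansion at $\beta_0$, divided by $s$. Then (2) holds. Let $U$ express the $n+1$ linear conditions that preserve the value and the gradient at $\beta_0$.

Theorem 3.1 gives a reweighted loss $f_w$ on $O(n\ln\ln(16nR)\,\varepsilon^{-2}\ln^3(1/\varepsilon))$ examples with
$$|f_w(\beta)-f(\beta)|\le\varepsilon P(\beta)\qquad\text{whenever }s\le P(\beta)\le Rs. \tag{11}$$
Suppose in addition that $L_i''\ge\mu M_i$ for some $\mu>0$ and that $\beta_0$ minimizes $f$. Then the right side is at most $(\varepsilon/\mu)(f(\beta)-\min f)$, so the excess loss is preserved in relative terms on this range. For fixed $\varepsilon$ and $\mu$, this replaces the factors $\log R$ and $\operatorname{polylog}n$ of [12] by $\log\log(nR)$.

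Homogeneous losses need no range restriction. The loss of expectile regression is $\tau t_+^2+(1-\tau)t_-^2$, applied to the residual $y_i-a_i^T\beta$, which is linear in $(\beta,1)$. For fixed $\tau\in(0,1)$, the total loss is comparable to $Q$. Hence $O_\tau(n\varepsilon^{-2}\ln^3(1/\varepsilon))$ weighted examples preserve it within a factor $1\pm\varepsilon$ for every $\beta$. The case $\tau=1/2$ is covered, with a better bound, by [6].

### 4.2 Binary classification and networks

The logistic loss has $M_i=1/4$, so (11) applies to logistic regression. Convexity is not required, so it also applies to smooth nonconvex surrogates of the classification error, such as the sigmoid loss. In these cases the guarantee is relative to $P$, and not to the loss itself.

We may also regard the variable as the input of a predictor. Let $\sum_i\alpha_i\varphi(a_i^Tx+b_i)$ be a convex combination of units whose activation $\varphi$ has a bounded second derivative. Add the vector $(\alpha_i)$ to $U$, so that the new coefficients still sum to one. Then (11) gives a sparse convex combination of the same units that is accurate at every input in the stated range. The bounds of [4, 14, 23] do not depend on the dimension, but they control an average over inputs.

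### 4.3 Hypergraph regularization

For an undirected hypergraph on $n$ vertices with positive weights $c_e$, the energy
$$Q(x)=\sum_ec_e\max_{u,v\in e}(x_u-x_v)^2$$
is used as a regularizer in semi-supervised learning [11]. Apply case (H) of Theorem 3.1 with $\ell_e=c_e^{-1/2}$ and $\psi_e(t)=t^2$. We obtain a reweighted sub-hypergraph with $O(n\varepsilon^{-2}\ln^3(1/\varepsilon))$ hyperedges whose energy $Q_w$ satisfies
$$(1-\varepsilon)Q(x)\le Q_w(x)\le(1+\varepsilon)Q(x)\qquad\text{for all }x\in\mathbb R^n .$$
The bound does not depend on the weights or on the sizes of the hyperedges. It improves on the $O(\varepsilon^{-2}n\log n)$ bound of [18] whenever $\log^3(1/\varepsilon)=o(\log n)$. Graphs already require $\Omega(n/\varepsilon^2)$ edges for $\varepsilon>n^{-1/2}$ [2], so in that range the bound is optimal up to the factor $\ln^3(1/\varepsilon)$.

## 5 Conclusion

Uniform sparse approximation extends from sums of squares to sums of smooth functions of linear or hyperedge features, when the error is measured against the sum of the squared features. For fixed accuracy, homogeneous functions need a number of terms linear in the dimension. General functions need an additional double logarithm of the dimension and the range, and this is unavoidable at small constant accuracy. We have not determined whether the factor $\ln^3(1/\varepsilon)$ can be removed, or whether such weights can be found in polynomial time.
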